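# Dynamic Differentially Private Set Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private (DP) set representations that accept insertions. For constant $\epsilon$, a static $(\epsilon,\delta)$-DP representation of $k$ elements can have the error $1/(e^\epsilon+1)$ of randomized response in $O(k)$ bits, and so can a non-private dynamic filter. We prove that a representation that is both private and dynamic needs $\Theta(\min\{n,k/\delta\})$ bits for this error, where $n$ is the universe size. More generally, we determine the space needed to come within a relative loss $\gamma$ of randomized response. It is $\Theta(k\epsilon/\gamma)$ for $\epsilon\ge1$, and $k\epsilon^2/(\gamma(\gamma+\epsilon))$ up to logarithmic factors in $1/\epsilon$ for $\epsilon\le1$. Hashing followed by noise is therefore optimal once insertions are required. The same method shows that the collision variance of the Gaussian count sketch is unavoidable. Finally, under computational DP the lower bound can be beaten if and only if one-way functions exist. In that case $O(k\lambda\log\lambda)$ bits suffice for every $\gamma$ that is inverse polynomial in the security parameter $\lambda$.

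## 1 Introduction

Suppose that a set $S$ of at most $k$ elements, from a universe $U$ of size $n$, is built up one element at a time. A browsing history is an example. We would like a representation of $S$ that answers membership queries, accepts insertions, and is differentially private at whatever moment it is published or stolen. Nothing else is stored, so an insertion cannot consult the earlier elements.

Randomized response [28] solves this problem with one noisy bit for each element of $U$, and an insertion redraws one bit [13]. Its error probability $1/(e^\epsilon+1)$ is the smallest that $\epsilon$-DP allows. The usual way to save space is to hash into a smaller table before adding noise [1, 23, 26, 29]. Such sketches can still be updated, but hash collisions add to their error.

Patel, Persiano, Seo and Yeo [27] showed that this loss is avoidable for static sets. They publish a random solution of a linear system and obtain $(\epsilon,\delta)$-DP with exactly the error of randomized response. The size is about $k\log(e^\epsilon+1)$ bits when $e^\epsilon+1$ is a prime power and $k$ is large compared with $\log(1/\delta)$. Their encoder needs the whole set at once. Without privacy, this restriction is cheap to remove, since a dynamic filter needs only $O(1)$ more bits per element than a static one [7, 21]. One might expect the same of private representations.

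We show that it is not so. At the error of randomized response, supporting insertions makes a private representation exponentially larger. We find the trade-off between space and error, and we identify the cryptographic assumption needed to escape it.

### 1.1 Our results

Throughout, we write
$$\alpha=\frac1{e^\epsilon+1},\qquad \tau=1-2\alpha=(e^\epsilon-1)\alpha .$$
Section 2 has the formal definitions. Hash functions are public and are not counted in the space.

**Theorem 1.1 (Error of randomized response).** *Fix $\epsilon>0$. Let $k\ge2$, $n\ge20k/\alpha$ and $0\le\delta\le\tau/20$. The optimal space of a dynamic $(\epsilon,\delta)$-DP representation with error probability $\alpha$ is $\Theta(\min\{n,k/\delta\})$ bits.*

For small $\delta$, randomized response on the entire universe is thus optimal, even for sets of two elements. Storing the set in the clear would take only $O(k\log n)$ bits.

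Next we allow some more error. A representation has *excess* $\gamma$ if its error probability is at most $\alpha(1+\gamma\tau)$. Up to constants, $\gamma$ is the relative increase in error when $\epsilon\ge1$, and the relative loss of advantage over guessing when $\epsilon\le1$. We work in the range
$$k\ge2,\qquad 0<\gamma\le 1/20,\qquad 0\le\delta\le\gamma\tau,\qquad n\ge k/(\gamma\alpha). \tag{1}$$

**Theorem 1.2 (Large $\epsilon$).** *Assume (1) and $\epsilon\ge1$. The optimal space of a dynamic $(\epsilon,\delta)$-DP representation with excess $\gamma$ is $\Theta(k\epsilon/\gamma)$ bits.*

**Theorem 1.3 (Small $\epsilon$).** *Assume (1) and $\epsilon\le1$, and let $B=1+\frac{k\epsilon^2}{\gamma(\gamma+\epsilon)}$. The optimal space is $\Omega(B/\log(2/\epsilon))$ and $O(B\log(2/\epsilon))$ bits.*

Both upper bounds come from standard noisy sketches with $\delta=0$. Our contribution is the lower bounds, which hold for arbitrary algorithms. The best previous bound that we know is the static one of about $k\epsilon\tau\log e$ bits [27], which does not grow as $\gamma\to0$.

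**Vectors.** A one-row count sketch with $m$ counters and Gaussian noise of variance $\sigma^2$ estimates entries of a $k$-sparse vector in $[0,1]^U$ with variance at most $\sigma^2+k/m$. No dynamic sketch, linear or not, avoids the second term.

**Theorem 1.4 (Gaussian privacy, informal).** *Let $\sigma\ge1$. Over a large universe, a dynamic unbiased sketch of $s$ bits with the privacy of the Gaussian mechanism has variance $\sigma^2+\Omega(\min\{\sigma^2,k/s\})$.*

**Computational privacy.** The situation changes if privacy is required only against efficient attackers.

**Theorem 1.5 (One-way functions).** *Fix $\epsilon>0$, assume (1), and let $k$, $1/\gamma$ and $\log n$ be polynomially bounded in the security parameter $\lambda$. If one-way functions exist, there is a polynomial-time, computationally $\epsilon$-DP dynamic representation with excess $\gamma$ and space $O(k\lambda\log\lambda)$. Conversely, any such representation with space $o(k/\gamma)$ implies that one-way functions exist.*

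For example, at $\gamma=\lambda^{-2}$, space $o(k/\gamma)$ is achievable if and only if one-way functions exist.

### 1.2 Related work

**Private filters and sketches.** The closest work is [27]. Noisy Bloom filters appear in [1], noisy count sketches in [26, 29], and compact static representations of sparse vectors in [3]. Merging private cardinality sketches is known to cost accuracy [9, 19]. In our setting the update sees the new element in the clear, so optimal accuracy is possible and the question is its cost in space.

**Pan-privacy and space.** Dwork et al. [13] introduced pan-private algorithms, whose internal state is DP. The lower bounds in [2, 4, 23] concern accuracy or sample size and hold regardless of memory. Space separations between private and non-private streaming were proved for other problems by Dinur et al. [10], under cryptographic assumptions, and by Epasto, Lyu and Manurangsi [14].

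**Non-private filters.** Guo and Li [16] determine the optimal space of static filters with two-sided error. Known separations between dynamic and static filters of a given capacity are $\Theta(k)$ additive bits [21, 22].

**Cryptography.** Naor and Yogev [25] showed that one-way functions are necessary and sufficient for compact Bloom filters that resist adaptive queries. Our converse shares their idea that a small data structure can be learned efficiently if one-way functions do not exist. Our computational construction uses the idea of Boyle, Gilboa, Ishai and Kolobov [6] of changing one entry of a pseudorandom histogram by puncturing one of its balls. Here each change depends on the current table, which needs a separate analysis.

## 2 Preliminaries

**Notation.** We write $\log$ for base-2 logarithms and $[m]=\{1,\dots,m\}$. Entropy, mutual information and KL divergence are in nats.

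**Differential privacy.** An *input* is a sequence $x\in(U\cup\{\bot\})^k$ in which no element of $U$ repeats. The symbol $\bot$ means that nothing is inserted in that step. Let $S_t$ be the set of elements among $x_1,\dots,x_t$. Two inputs are *neighboring* if one is obtained from the other by replacing one element with $\bot$.

**Definition 2.1 ([12]).** A randomized algorithm $\mathcal M$ is $(\epsilon,\delta)$-DP if for all neighboring $x,x'$ and every randomized test $\mathcal A$,
$$\Pr[\mathcal A(\mathcal M(x))=1]\le e^\epsilon\Pr[\mathcal A(\mathcal M(x'))=1]+\delta .$$

**Dynamic set representations.**

**Definition 2.2.** A dynamic representation has a public random string $R$, independent of the input, and three algorithms:

- $Z_0\leftarrow\mathsf{Init}(R)$ creates the first state.
- $Z_t\leftarrow\mathsf{Insert}(R,t,Z_{t-1},x_t)$ processes step $t\in[k]$.
- $\mathsf{Decode}(R,t,Z_t,u)\in\{0,1\}$ answers the query $u\in U$.

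The first two algorithms may use fresh private coins, and states are words of a fixed prefix-free code. The representation is $(\epsilon,\delta)$-DP if $(R,Z_t)$ is $(\epsilon,\delta)$-DP for each $t$. Its *error probability* is the maximum of $\Pr[\mathsf{Decode}(R,t,Z_t,u)\ne\mathbf 1_{u\in S_t}]$ over $x,t,u$. Its *space* is the maximum expected length of $Z_t$ over $x,t$.

We take $\mathsf{Decode}$ to be deterministic, since its coins can be placed in $R$. Pan-privacy [13] asks for more, namely joint privacy of one state and the final output. The error definition of [27] also asks for more, since it bounds joint errors on several queries. Our lower bounds therefore hold under those definitions too.

**Computational privacy.** Here $\epsilon$ is a fixed rational number. The parameters $k$, $1/\gamma$ and $\log n$ are polynomially bounded and efficiently computable from $\lambda$. Sampling $R$ and running the three algorithms take polynomial time, and the error bound must hold for all large $\lambda$. The representation is *computationally $\epsilon$-DP* if Definition 2.1 holds with negligible $\delta$ for every polynomial-size family of tests [24]. One-way functions are likewise secure against polynomial-size circuits.

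## 3 Dynamic private sets

We first record the guarantees of two known sketches. We then compress one of them using one-way functions.

### 3.1 Noisy sketches

**Noisy table.** This is the table of [13] composed with a random hash function $h:U\to[m]$. Initially each of $m$ bits equals 1 independently with probability $\alpha$. Inserting $u$ redraws bit $h(u)$ so that it equals 1 with probability $1-\alpha$. Decoding $u$ returns bit $h(u)$.

**Theorem 3.1.** *For $\gamma\le1$ and $m=\lceil k/(\gamma\alpha)\rceil$, the noisy table is $\epsilon$-DP, has excess $\gamma$, and uses $O(k(1+\epsilon)/\gamma)$ bits.*

**Noisy counters.** For small $\epsilon$ we use one row of a count sketch [8], with random functions $h:U\to[m]$ and $\zeta:U\to\{\pm1\}$. Each of $m$ counters starts independently at $z\in\mathbb Z$ with probability $\tau e^{-\epsilon|z|}$. Inserting $u$ adds $\zeta(u)$ to counter $\mathbf c[h(u)]$. Decoding $u$ returns 1 if $\zeta(u)\mathbf c[h(u)]\ge1$.

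**Theorem 3.2.** *For $\epsilon,\gamma\le1$ and $m=\lceil k\min\{2\epsilon/\gamma,4\epsilon^2/\gamma^2\}\rceil$, the noisy counters are $\epsilon$-DP, have excess $\gamma$, and use $O(m\log(2/\epsilon))$ bits.*

Both sketches ignore $\bot$. The proofs are in Appendix A.

### 3.2 Computationally private sets

The noisy table consists mostly of noise. Replacing the noise by a seed and a list of changes would reveal the changes. We instead make each change by erasing a part of the seed.

Let $\xi=\gamma\alpha\tau/4$. Choose polynomially bounded powers of two
$$Q\ge2/\xi,\qquad m\ge k\max\{\lambda,1/\xi\},\qquad M\ge3mQ\lambda(k/\xi)^2 .$$
Choose an integer $q$ with $\alpha_1=q/Q\in[\alpha+\xi,\alpha+2\xi]$. Let $p$ be the distribution on $\mathbb Z_Q$ that spreads mass $1-\alpha_1$ evenly over $\{0,\dots,q-1\}$ and mass $\alpha_1$ evenly over the rest. The public string describes a $k$-wise independent function $h:U\to[m]$.

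We use the tree of Goldreich, Goldwasser and Micali [15], which can be built from any one-way function [18]. It expands a $\lambda$-bit root into $M$ pseudorandom leaves. Each leaf is read as a *label* $(j,a)\in[m]\times\mathbb Z_Q$, consisting of a cell $j$ and a value $a$. To *erase* leaf $i$, we replace the root by the index $i$ and the $\log M$ seeds that hang off the path to $i$. All other labels can still be computed. If $i$ is independent of the root, the erased label is pseudorandom given what remains [5].

The state consists of $k$ independent trees. It defines a table $\mathbf c\in\mathbb Z_Q^m$, where $\mathbf c[j]$ is the sum of the values of all unerased leaves with cell $j$.

**Insertion.** If $x_t=u$, set $j=h(u)$ and draw $y\sim p$. Erase a uniformly random leaf of tree $t$ with label $(j,\mathbf c[j]-y)$, which sets $\mathbf c[j]$ to $y$. If $x_t=\bot$, erase a uniformly random leaf of tree $t$ with label $(1,0)$. If there is no suitable leaf, do nothing.

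**Decoding.** Return 1 if $\mathbf c[h(u)]\in\{0,\dots,q-1\}$.

**Theorem 3.3.** *If one-way functions exist, this representation is computationally $\epsilon$-DP, has excess $\gamma$, and uses $O(k\lambda\log\lambda)$ bits.*

The proof is in Appendix B.

## 4 Lower bounds

**Space-error lower bounds.** Our main bound is the static bound multiplied by $\Omega(1/\gamma)$.

**Theorem 4.1.** *Assume (1). For every $\epsilon>0$, a dynamic $(\epsilon,\delta)$-DP representation with excess $\gamma$ has space*
$$s\ge\frac{(k-1)\,\epsilon\tau}{2304\,\gamma}.$$

The proof uses privacy at two different times. An attacker who obtains an early state can continue it twice, with independent random insertions. If the two continuations often disagreed about an element, combining their answers would violate privacy. So the later insertions change only an $O(\gamma\alpha)$ fraction of all answers.

This is not yet a contradiction, since a fingerprint filter also changes few answers. But the final vector of answers is described by $s$ bits, so it can be approximated from a very noisy copy. The insertions barely move the vector, so this copy carries only $O(\gamma s)$ information about them. Privacy of the final state implies that an approximation that is good on most of the universe is also good on the inserted elements. The noisy copy is then a filter for those elements and must carry $\Omega(k\epsilon\tau)$ information.

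For small $\epsilon$ we get more by using an approximation that depends on the answers in a Lipschitz way.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, if $\epsilon\le1$ then*
$$s=\Omega\left(\frac{k\epsilon}{\gamma}\cdot\frac{\ln(1+\epsilon/\gamma)}{\ln(1/\gamma)}\right).$$

Both proofs use only the privacy of $Z_1$ and $Z_k$, and the size and accuracy of $Z_k$. They apply even if steps $2,\dots,k$ are processed as one batch with unlimited memory.

**Vector lower bound.** Now let each inserted element carry a weight $w\in[0,1]$, and let $\mathsf{Decode}$ return a real estimate of the weight, which is 0 for absent elements. Call the representation *$\sigma$-Gaussian private* if the following holds for each $t$. Whenever an element of weight $w$ is replaced by $\bot$, the two laws of $(R,Z_t)$ are the images of $\mathcal N(w,\sigma^2)$ and $\mathcal N(0,\sigma^2)$ under one randomized map. This is $(w/\sigma)$-Gaussian DP [11].

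**Theorem 4.3.** *Let $k\ge2$, $\sigma\ge1$, $0<\Delta\le\sigma^2$ and $n\ge6k\sigma^2/\Delta$. A $\sigma$-Gaussian private dynamic representation whose estimates are unbiased with variance at most $\sigma^2+\Delta$ has space $\Omega(k/\Delta)$.*

A count sketch achieves this variance with $\lceil k/\Delta\rceil$ real counters, so the bound is tight up to the cost of storing a counter.

**Necessity of one-way functions.** The only inefficient part of the attack behind Theorem 4.1 is approximating the answers from their noisy copy. Without one-way functions, this part is efficient too.

**Theorem 4.4.** *Assume (1). If a computationally $\epsilon$-DP dynamic representation has excess $\gamma$ and space $o(k/\gamma)$, then one-way functions exist.*

Appendix C proves these four theorems and derives the statements of Section 1.1.

## 5 Conclusions

We determined the space needed by private set representations that accept insertions and have nearly optimal error. Linear systems improve on noisy sketches for static sets, but no method does so for dynamic sets under statistical privacy. Under computational privacy, an improvement is possible exactly when one-way functions exist.

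**Limitations.** The separation concerns error close to the optimum. For constant $\gamma$ and $\epsilon\ge1$, insertions cost only a constant factor. For small $\epsilon$, our bounds differ by a factor of up to $O(\log^2(2/\epsilon))$. The constructions protect one observed state and bound the error of each query separately. The computational construction assumes secure erasure and takes time polynomial in $k/\gamma$ per operation. We do not know whether one-way functions suffice for time polylogarithmic in $1/\gamma$.

## References

[1] M. Alaggan, S. Gambs, A.-M. Kermarrec. BLIP: Non-interactive differentially-private similarity computation on Bloom filters. SSS 2012.

[2] K. Amin, M. Joseph, J. Mao. Pan-private uniformity testing. COLT 2020.

[3] M. Aumüller, C. J. Lebeda, R. Pagh. Differentially private sparse vectors with low error, optimal space, and fast access. CCS 2021.

[4] V. Balcer, A. Cheu, M. Joseph, J. Mao. Connecting robust shuffle privacy and pan-privacy. SODA 2021.

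[5] D. Boneh, B. Waters. Constrained pseudorandom functions and their applications. ASIACRYPT 2013.

[6] E. Boyle, N. Gilboa, Y. Ishai, V. I. Kolobov. Programmable distributed point functions. CRYPTO 2022.

[7] L. Carter, R. Floyd, J. Gill, G. Markowsky, M. Wegman. Exact and approximate membership testers. STOC 1978.

[8] M. Charikar, K. Chen, M. Farach-Colton. Finding frequent items in data streams. ICALP 2002.

[9] D. Desfontaines, A. Lochbihler, D. Basin. Cardinality estimators do not preserve privacy. PoPETs 2019.

[10] I. Dinur, U. Stemmer, D. P. Woodruff, S. Zhou. On differential privacy and adaptive data analysis with bounded space. EUROCRYPT 2023.

[11] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. J. Royal Statistical Society B, 2022.

[12] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[13] C. Dwork, M. Naor, T. Pitassi, G. N. Rothblum, S. Yekhanin. Pan-private streaming algorithms. ICS 2010.

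[14] A. Epasto, X. Lyu, P. Manurangsi. Keeping a secret requires a good memory: Space lower-bounds for private algorithms. arXiv:2602.12209.

[15] O. Goldreich, S. Goldwasser, S. Micali. How to construct random functions. J. ACM, 1986.

[16] A. Guo, J. Li. Hallucination is a consequence of space-optimality: A rate-distortion theorem for membership testing. arXiv:2602.00906.

[17] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Information Theory, 2005.

[18] J. Håstad, R. Impagliazzo, L. A. Levin, M. Luby. A pseudorandom generator from any one-way function. SIAM J. Computing, 1999.

[19] J. Hehir, D. Ting, G. Cormode. Sketch-Flip-Merge: Mergeable sketches for private distinct counting. ICML 2023.

[20] R. Impagliazzo, M. Luby. One-way functions are essential for complexity based cryptography. FOCS 1989.

[21] W. Kuszmaul, J. Liang, R. Zhou. Fingerprint filters are optimal. arXiv:2510.18129.

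[22] S. Lovett, E. Porat. A lower bound for dynamic approximate membership data structures. FOCS 2010.

[23] D. Mir, S. Muthukrishnan, A. Nikolov, R. N. Wright. Pan-private algorithms: When memory does not help. arXiv:1009.1544.

[24] I. Mironov, O. Pandey, O. Reingold, S. Vadhan. Computational differential privacy. CRYPTO 2009.

[25] M. Naor, E. Yogev. Bloom filters in adversarial environments. CRYPTO 2015.

[26] R. Pagh, M. Thorup. Improved utility analysis of private CountSketch. NeurIPS 2022.

[27] S. Patel, G. Persiano, J. Y. Seo, K. Yeo. Differentially private set representations. arXiv:2501.16680.

[28] S. L. Warner. Randomized response: A survey technique for eliminating evasive answer bias. JASA, 1965.

[29] F. Zhao, D. Qiao, R. Redberg, D. Agrawal, A. El Abbadi, Y.-X. Wang. Differentially private linear sketches: Efficient implementations and applications. NeurIPS 2022.

## A Proofs for the noisy sketches

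*Proof of Theorem 3.1.* Given $h$, the bits after step $t$ are independent. Their means are $1-\alpha$ on $h(S_t)$ and $\alpha$ elsewhere. Neighboring inputs change at most one mean, which gives $\epsilon$-DP.

A member is answered wrongly with probability $\alpha$. A non-member is answered wrongly with probability at most $\alpha+\tau k/m\le\alpha(1+\gamma\tau)$.

The expected number of ones is at most $\alpha m+k\le2\alpha m$. The Shannon code for $m$ independent bits of mean $\alpha$ therefore has expected length at most
$$1+2\alpha m\log\tfrac1\alpha+m\log\tfrac1{1-\alpha}=O(k(1+\epsilon)/\gamma).\qquad\square$$

*Proof of Theorem 3.2.* Neighboring inputs shift one counter by at most one, which gives $\epsilon$-DP.

For a query $u$ we have $\zeta(u)\mathbf c[h(u)]=\mathbf 1_{u\in S_t}+G+D$. Here $G$ has the initial noise distribution, and $D$ is the signed sum of the other elements in the same counter. The two are independent and symmetric, and $\mathbf E D^2\le k/m$. For members and non-members alike, the error probability is
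$$\tfrac12\big(1-\Pr[G+D=0]\big)=\tfrac12\big(1-\tau\,\mathbf Ee^{-\epsilon|D|}\big)\le\alpha+\tfrac{\tau\epsilon}2\,\mathbf E|D| .$$
Since $D$ is an integer, $\mathbf E|D|\le\min\{k/m,\sqrt{k/m}\}\le\gamma/(2\epsilon)$. Since $\alpha\ge1/4$, the excess is at most $\gamma$.

Each counter has expected absolute value at most $1/\epsilon+\sqrt{k/m}\le2/\epsilon$. By Jensen's inequality, its Elias code has expected length $O(\log(2/\epsilon))$. $\square$

## B Proof of Theorem 3.3

Each tree takes $O(\lambda\log M)=O(\lambda\log\lambda)$ bits, and all operations take polynomial time. We ignore the negligible statistical error of sampling with fair coins.

Let $L=mQ$ and $\eta=\xi/k$. Call the trees *balanced* if every label initially occurs $(1\pm\eta)M/L$ times in every tree. For truly random labels, a Chernoff bound shows that this fails with probability at most $2kLe^{-\lambda}$. Balance is efficiently testable, so it also fails with negligible probability for pseudorandom labels.

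**Error probability.** The cell of a member holds a sample from $p$, except with negligible probability. Its error probability is thus at most $\alpha_1+\mathrm{negl}$. The cell of a non-member is written with probability at most $k/m\le\xi$. Its initial value is within negligible distance of uniform, because this holds for truly random labels. In both cases the error probability is at most $\alpha+3\xi+\mathrm{negl}\le\alpha(1+\gamma\tau)$.

**Privacy.** Let two neighboring inputs hold $u$ and $\bot$ in step $t$. Earlier states have the same law, and later states are efficient post-processings of $(R,Z_t)$. It suffices to consider a polynomial-size test $\mathcal A(R,Z_t)$.

Let $j=h(u)$. Let $J$ consist of $t$ and all earlier steps that insert an element with hash value $j$. For every constant integer $C$,
$$\Pr[|J|>C]\le(k/m)^C\le\lambda^{-C}.$$
Fix $C$. All probabilities and expectations below are restricted to the event $|J|\le C$.

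Define a state $Z^*$ as follows. First erase an independent uniform leaf $i_r$ of tree $r$ for every $r\in J$, and let $(j_r,a_r)$ be its label. Then run the steps in $[t]\setminus J$. The state $Z^*$ is the same for both inputs, and it is efficiently computable without the labels $(j_r,a_r)$. Let $y$ be the value of cell $j$ in $Z^*$. For either input and for $r\in J$, put
$$\omega_r=\begin{cases}\mathbf 1_{j_r=j}\cdot p\big(y+\sum_{r'\in J,\,r'>r}a_{r'}\big)&\text{if step $r$ inserts an element,}\\[2pt] \mathbf 1_{(j_r,a_r)=(1,0)}&\text{if step $r$ holds $\bot$.}\end{cases}$$

We compare $Z^*$ with the real execution. There, each leaf erased by a step in $J$ has cell $j$ or value 0. Erasing such leaves early does not affect the steps outside $J$, and those steps never change cell $j$. So the argument of $p$ above is the value of cell $j$ just after step $r$. That step selects leaf $i_r$ with conditional probability $\omega_r/n_r$, where $n_r$ counts the leaves of tree $r$ with the same label. Summing over the leaves gives
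$$\Pr[\mathcal A(R,Z_t)=1,\ \text{balanced}]=\mathbf E\Big[\mathbf 1_{\text{balanced}}\ \mathcal A(R,Z^*)\prod_{r\in J}\frac{M\omega_r}{n_r}\Big].$$

We make three changes to the right-hand side.

1. Replace each $M/n_r$ by $L$. This multiplies the expression by a factor between $(1-\eta)^k$ and $(1+\eta)^k$.
2. Drop the indicator of balance. The integrand is at most $L^C$, a polynomial, so the change is negligible.
3. Replace the erased labels $(j_r,a_r)$ by independent uniform labels. The indices $i_r$ are independent of the roots, and the integrand is efficiently computable and at most $L^C$. The change is again negligible.

Now average $\prod_r L\omega_r$ over the uniform labels, with $R$ and $Z^*$ fixed. A step holding $\bot$ contributes a factor 1 and forces $a_r=0$. Each insertion contributes $Qp(\cdot)$. The argument is $y$ for the last insertion in $J$. For the earlier insertions the arguments are independent and uniform, so their factors average to 1. The average is therefore $Qp(y)$ if $J$ contains an insertion, and 1 otherwise.

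We have $\alpha_1\le1/2$ and $|\ln(Qp(y))|=\ln\frac{1-\alpha_1}{\alpha_1}\le\epsilon-4\xi$. Also $\big(\frac{1+\eta}{1-\eta}\big)^k\le e^{3\xi}$. Hence the inequality of Definition 2.1 holds in both directions with $\delta=\lambda^{-C}+\mathrm{negl}$. This is true for every constant $C$, so the least valid $\delta$ is negligible. $\square$

## C Proofs of the lower bounds

### C.1 The hard distribution

Consider a representation with space $s$ that satisfies the hypotheses of Theorem 4.1. Let $K=k-1$ and $N=\lceil1/(2\gamma\alpha)\rceil$. By (1), there are disjoint blocks $U_1,\dots,U_K\subseteq U$ of size $N$. Let $V$ be their union. Norms and inner products on $\mathbb R^V$ are averages: $\|g\|_1=\operatorname{avg}_v|g(v)|$ and $\|g\|^2=\operatorname{avg}_v g(v)^2$.

Let $X_1,\dots,X_K$ be independent, where $X_i$ is $\bot$ with probability $1/2$ and is otherwise uniform in $U_i$. Each $v\in V$ appears in $X$ with probability $1/(2N)\le\gamma\alpha$. Run the representation on $(\bot,X_1,\dots,X_K)$ and put
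$$Y=(R,Z_1),\qquad f(v)=\mathsf{Decode}(R,k,Z_k,v).$$
Then $Y$ is independent of $X$, and $H(Z_k)\le s$.

For a random vector $g\in\mathbb R^V$ jointly distributed with $X$, define
$$\mathrm{Gain}(g)=\operatorname{avg}_v\big(\mathbf E[g(v)\mid v\in X]-\mathbf E[g(v)]\big).$$
This is linear in $g$, and it is zero when $g$ is independent of $X$. Write $\alpha'=\alpha(1+\gamma\tau)$. The error guarantee gives
$$\mathrm{Gain}(f)\ge(1-\gamma\alpha)(1-2\alpha')\ge(1-\tfrac32\gamma)\tau,\qquad \mathbf E\|f\|_1\le\alpha'+\gamma\alpha\le1.1\alpha. \tag{2}$$
In particular there are at least two states, so $s\ge1$.

### C.2 Four lemmas

The first lemma uses the privacy of the early state.

**Lemma C.1.** *There is a vector $\phi\in[0,1]^V$, determined by $Y$, with $\mathbf E\|f-\phi\|^2\le3\gamma\alpha$.*

*Proof.* Fix $v$. Let $\phi=\phi(v)$ be the probability that $v$ decodes to 1 when we continue from $Y$ with $X$ conditioned on $v\notin X$. Let $\mathbf E_0$ and $\mathbf E_1$ denote expectation over $Y$ when $x_1=\bot$ and when $x_1=v$. The error guarantee gives $\mathbf E_0\phi\le\alpha'$ and $\mathbf E_1\phi\ge1-\alpha'$.

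Put $a=\mathbf E_0[\phi(1-\phi)]$ and $b=\mathbf E_1[\phi(1-\phi)]$. Run two independent continuations from $Y$. The tests "both answer 1" and "both answer 0" give
$$\mathbf E_1\phi^2\le e^\epsilon\mathbf E_0\phi^2+\delta,\qquad \mathbf E_0(1-\phi)^2\le e^\epsilon\mathbf E_1(1-\phi)^2+\delta .$$
Substitute $\phi^2=\phi-\phi(1-\phi)$ and $(1-\phi)^2=(1-\phi)-\phi(1-\phi)$. Since $(e^\epsilon+1)\alpha'-1+\delta=\gamma\tau+\delta\le2\gamma\tau$, we obtain
$$e^\epsilon a-b\le2\gamma\tau,\qquad e^\epsilon b-a\le2\gamma\tau .$$
Multiplying the first inequality by $e^\epsilon$ and adding the second gives $a\le2\gamma\tau/(e^\epsilon-1)=2\gamma\alpha$.

Given $Y$ and $v\notin X$, the bit $f(v)$ has mean $\phi$. Hence $\mathbf E(f(v)-\phi)^2\le a+\Pr[v\in X]\le3\gamma\alpha$. $\square$

The second lemma uses the privacy of the final state.

**Lemma C.2.** *Let $g\in[0,1]^V$ be computed from $(R,Z_k)$ and fresh coins. If $\mathbf E\|g-f\|_1\le\alpha/12$, then $\mathrm{Gain}(g)\ge\tau/2$.*

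*Proof.* Let $\psi\in[0,1]$ be any quantity computed in this way. Fix a block $U_i$ and write $\psi_u=\mathbf E[\psi\mid X_i=u]$. Apply privacy in both directions and average over the other steps. For every $u\in U_i$ this gives
$$|\psi_u-\psi_\bot|\le(e^\epsilon-1)\psi_\bot+\delta .$$
We have $\mathbf E\psi=\frac12\psi_\bot+\frac12\operatorname{avg}_{u\in U_i}\psi_u$, and in particular $\psi_\bot\le2\,\mathbf E\psi$. Therefore, for $v\in U_i$,
$$|\psi_v-\mathbf E\psi|\le\tfrac32\max_{u\in U_i}|\psi_u-\psi_\bot|\le3(e^\epsilon-1)\,\mathbf E\psi+\tfrac32\delta .$$
Apply this to the positive and negative parts of $g(v)-f(v)$ and average over $v$:
$$|\mathrm{Gain}(g)-\mathrm{Gain}(f)|\le\frac{3\tau}\alpha\,\mathbf E\|g-f\|_1+3\delta\le\frac\tau4+3\gamma\tau .$$
By (2), $\mathrm{Gain}(g)\ge(\frac34-\frac92\gamma)\tau\ge\tau/2$. $\square$

The remaining two lemmas use neither privacy nor accuracy, and they hold for any block size $N$.

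**Lemma C.3.** *Let $d\in[-1,1]^V$ be a random vector with $\mathrm{Gain}(d)\ge G>0$ and $\mathbf E\|d\|^2\le\nu$. Then $I(X;d)\ge\frac K4\,G\ln(1+G/\nu)$.*

*Proof.* Let $P$ be the law of $d$, and let $P_v$ be its law given $v\in X$. Since the $X_i$ are independent,
$$I(X;d)\ge\sum_iI(X_i;d)\ge\frac1{2N}\sum_{v\in V}\mathrm{KL}(P_v\|P)=\frac K2\operatorname{avg}_v\mathrm{KL}(P_v\|P).$$
For $\theta\ge0$ and $z\le1$ we have $e^{\theta z}\le1+\theta z+(e^\theta-1-\theta)z^2$. The Donsker–Varadhan inequality then gives
$$\begin{aligned}\mathrm{KL}(P_v\|P)&\ge\theta\,\mathbf E[d(v)\mid v\in X]-\ln\mathbf Ee^{\theta d(v)}\\&\ge\theta\big(\mathbf E[d(v)\mid v\in X]-\mathbf E\,d(v)\big)-(e^\theta-1-\theta)\,\mathbf E\,d(v)^2 .\end{aligned}$$
Put $z=G/\nu$ and $\theta=\ln(1+z)$. The average over $v$ is at least $\nu\big((1+z)\ln(1+z)-z\big)$. This is at least $\frac G2\ln(1+z)$, because $\ln(1+z)\ge2z/(2+z)$. $\square$

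**Lemma C.4.** *Let $g\in[-1,1]^V$ be determined by $(R,Z_k)$, and let $g_0$ be determined by $Y$, with $\mathbf E\|g-g_0\|^2\le\rho$. For $\Lambda>0$, let $W=\sqrt{\Lambda/|V|}\,g+\Gamma$, where $\Gamma$ is an independent standard Gaussian vector. Let $\hat g=\mathbf E[g\mid R,W]$. Then*
$$\mathbf E\|\hat g-g\|^2\le2s/\Lambda,\qquad I(X;R,W)\le\Lambda\rho/2 .$$

*Proof.* We use the I-MMSE identity [17]. For a random vector $F$ with finite second moment, it states that
$$I(F;\sqrt aF+\Gamma)=\frac12\int_0^a\mathrm{mmse}(t)\,dt .$$
Here $\mathrm{mmse}(t)$ is the expected squared Euclidean error of the posterior mean of $F$ given $\sqrt tF+\Gamma$, and it is non-increasing in $t$. Applying the identity conditionally on $R$ gives
$$s\ge I(g;W\mid R)\ge\frac\Lambda2\,\mathbf E\|\hat g-g\|^2 .$$

For the second claim, $Y$ contains $R$ and is independent of $X$. Thus $I(X;R,W)\le I(X;W\mid Y)\le I(g;W\mid Y)$. The last quantity is at most the expected divergence of the law of $W$ given $g$ from any law that depends only on $Y$. Choosing $\mathcal N(\sqrt{\Lambda/|V|}\,g_0,\mathrm{Id})$ gives $\frac\Lambda2\mathbf E\|g-g_0\|^2$. $\square$

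### C.3 Proof of Theorem 4.1

Apply Lemma C.4 to $f$ and $\phi$, with $\rho=3\gamma\alpha$ and $\Lambda=48s/\alpha$. Since $f$ is Boolean and $\hat f$ is its posterior mean,
$$\mathbf E\|\hat f-f\|_1=2\,\mathbf E\|\hat f-f\|^2\le4s/\Lambda=\alpha/12 .$$
Lemma C.2 gives $\mathrm{Gain}(\hat f)\ge\tau/2$. Also $\mathbf E\|\hat f\|^2\le\mathbf E\|f\|_1\le2\alpha$. By Lemma C.3 and concavity of the logarithm,
$$I(X;\hat f)\ge\frac{K\tau}8\ln\Big(1+\frac{e^\epsilon-1}4\Big)\ge\frac{K\epsilon\tau}{32}. \tag{3}$$
On the other hand, $I(X;\hat f)\le I(X;R,W)\le\Lambda\rho/2=72\gamma s$. The theorem follows. $\square$

### C.4 Proof of Theorem 4.2

Here $\alpha\ge1/4$ and $\tau=\Theta(\epsilon)$. Put $\beta=1/240$.

**A sample of the answers.** Given $R$, let $\mathcal F$ consist of the zero vector and all $g$ with $\Pr[f=g\mid R]\ge e^{-s/\beta}$. Then $|\mathcal F|\le e^{s/\beta}+1$. Since $H(f\mid R)\le s$, Markov's inequality gives $\Pr[f\notin\mathcal F]\le\beta$. Let $\mathcal C$ be the convex hull of $\mathcal F$.

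Let $T$ be a list of $m$ independent uniform points of $V$. Write $\langle\cdot,\cdot\rangle_T$ and $\|\cdot\|_T$ for averages over $T$. By Hoeffding's inequality, some $m=O(s)$ ensures the following with probability at least $1-\beta$: all $g,g'\in\mathcal F$ satisfy $|\langle g,g'\rangle_T-\langle g,g'\rangle|\le\beta^2$. By bilinearity, this implies
$$\|g-g'\|^2\le\|g-g'\|_T^2+4\beta^2\qquad\text{for all }g,g'\in\mathcal C. \tag{4}$$

**A Lipschitz approximation.** For $y\in\mathbb R^V$, let $\Phi(y)$ be the minimizer of $\|g-y\|_T^2+\beta^2\|g\|^2$ over $g\in\mathcal C$. It depends on $y$ only through $y|_T$. Computing it amounts to projecting $(y|_T,0)$ onto the compact convex set $\{(g|_T,\beta g):g\in\mathcal C\}$ in a Euclidean space. Projections do not increase distances, so
$$\beta\|\Phi(y)-\Phi(y')\|\le\|y-y'\|_T . \tag{5}$$
If $f\in\mathcal F$, comparison with $g=f$ shows that $\|\Phi(f)-f\|_T^2\le\beta^2$. If (4) also holds, then $\|\Phi(f)-f\|\le\sqrt5\,\beta$. Hence $\mathbf E\|\Phi(f)-f\|_1\le5\beta\le\alpha/12$, and Lemma C.2 gives $\mathrm{Gain}(\Phi(f))\ge\tau/2$.

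**The information bound.** Let $f_0\in\{0,1\}^V$ be the rounding of $\phi$. Then $\mathbf E\|f-f_0\|^2\le4\,\mathbf E\|f-\phi\|^2\le6\gamma$. Put $d=\Phi(f)-\Phi(f_0)$. The vector $\Phi(f_0)$ is determined by $(Y,T)$, which is independent of $X$. So $\mathrm{Gain}(d)\ge\tau/2$. By (5), $\mathbf E\|d\|^2\le6\gamma/\beta^2$. Lemma C.3 now gives
$$I(X;d)=\Omega\big(k\epsilon\ln(1+\epsilon/\gamma)\big).$$
Given $(Y,T)$, the vector $d$ is determined by the $m$ bits of $f\oplus f_0$ on $T$. Each of them equals 1 with probability at most $6\gamma<1/2$. By subadditivity of entropy, $I(X;d)=O(m\gamma\ln(1/\gamma))$. Since $m=O(s)$, the theorem follows. $\square$

### C.5 Proof of Theorem 4.3

Use the distribution of Section C.1 with $N=\lceil5\sigma^2/\Delta\rceil$, and give every element of $X$ weight 1. Then $\mathrm{Gain}(f)=1-1/(2N)\ge0.9$. On every input, $\mathbf Ef(v)^2\le3\sigma^2$.

**The early state.** Let $\phi(v)$ be the expected estimate for $v$ when we continue from $Y$ with $X$ conditioned on $v\notin X$. Its mean is 0 if $x_1=\bot$, and it is $w$ if $x_1$ is $v$ with weight $w$. The $\chi^2$-divergence between these two laws of $Y$ is at most $e^{w^2/\sigma^2}-1$. Cauchy–Schwarz gives $w^2\le(e^{w^2/\sigma^2}-1)\,\mathbf E\phi(v)^2$. Letting $w\to0$, we get $\mathbf E\phi(v)^2\ge\sigma^2$. Therefore
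$$\mathbf E[(f(v)-\phi(v))^2\mid v\notin X]=\mathbf E[f(v)^2\mid v\notin X]-\mathbf E\phi(v)^2\le\Delta .$$
The identity also shows that $\mathbf E\phi(v)^2\le2\sigma^2$. So the same squared difference has mean at most $10\sigma^2$ given $v\in X$. By the choice of $N$, we conclude that $\mathbf E\|f-\phi\|^2\le2\Delta$.

**The final state.** Let $\ell$ be the likelihood ratio of $\mathcal N(1,\sigma^2)$ to $\mathcal N(0,\sigma^2)$, and let $a=\sigma^{-2}\le1$. Under the latter law,
$$\mathbf E(\ell-1)^4=e^{6a}-4e^{3a}+6e^a-3=O(a^2).$$
Post-processing does not increase this moment. In the notation of Lemma C.2, Hölder's inequality therefore gives $|\psi_u-\psi_\bot|\le O(1/\sigma)\,\mathbf E[|\psi|^{4/3}\mid X_i=\bot]^{3/4}$ for real $\psi$. We continue as in that proof and use Jensen's inequality. For an absolute constant $C\ge1$ and every vector $d$ computed from $(R,Z_k)$ and fresh coins, this gives
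$$|\mathrm{Gain}(d)|\le\frac C\sigma\Big(\mathbf E\operatorname{avg}_v|d(v)|^{4/3}\Big)^{3/4}\le\frac C\sigma\big(\mathbf E\|d\|^2\big)^{1/2}. \tag{6}$$

**Conclusion.** Let $\bar f$ be $f$ clipped to $[-A\sigma,A\sigma]$, where $A=225C^2$. Pointwise, $|f-\bar f|^{4/3}\le f^2/(A\sigma)^{2/3}$. By (6), clipping changes the gain by at most $3C/\sqrt A=0.2$. So $g=\bar f/(A\sigma)$ has gain at least $0.7/(A\sigma)$.

Obtain $g_0$ from $\phi$ by the same clipping and scaling. Apply Lemma C.4 with $\rho=2\Delta/(A\sigma)^2$ and $\Lambda=50C^2A^2s$. By (6), $\mathrm{Gain}(\hat g)\ge1/(2A\sigma)$. Lemma C.3 with $\nu=1$ gives $I(X;\hat g)=\Omega(k/\sigma^2)$, while Lemma C.4 gives $I(X;\hat g)=O(s\Delta/\sigma^2)$. Hence $s=\Omega(k/\Delta)$. $\square$

### C.6 Proof of Theorem 4.4

Suppose that one-way functions do not exist. We use the theorem of Impagliazzo and Luby [20]. It states that for every polynomial-time function $F$ of random coins $\omega$, there is a polynomial-size randomized inverter $\mathcal I$ with the following property. For infinitely many $\lambda$, the pairs $(\omega,F(\omega))$ and $(\mathcal I(F(\omega)),F(\omega))$ are within statistical distance $1/\lambda$.

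For large $\lambda$, the space is at most $s=K\epsilon\tau/(10^4\gamma)$. The set $V$ has polynomial size, so $f$ is efficiently computable from $(R,Z_k)$. The tests in Lemma C.1 are efficient. The tests in Lemma C.2 are efficient whenever $g$ is. Since tests are non-uniform, one negligible $\delta$ serves for all $v$ and all inputs, and eventually $\delta\le\gamma\tau$. Both lemmas therefore remain valid, the second for efficiently computable $g$.

Let $W$ be the noisy copy of $f$ from Lemma C.4 with $\Lambda=200s/\alpha$. Let $W'$ be $W$ rounded to multiples of $2^{-\lambda}$. Adding a fresh standard Gaussian vector to $W'$ and dividing by $\sqrt2$ reproduces the noisy copy with parameter $\Lambda/2$, up to negligible statistical distance. As in Section C.3, there is then a randomized, possibly inefficient estimator $\tilde f(R,W')\in[0,1]^V$ with
$$\mathbf E\|\tilde f-f\|_1\le8s/\Lambda+o(1).$$

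The triple $(R,W',f)$ can be sampled in polynomial time, up to negligible distance. Let $F$ map the sampler's coins to $(R,W')$. Let $f'$ be the answer vector that the sampler produces from the coins $\mathcal I(R,W')$. For infinitely many $\lambda$, the triples $(R,W',f')$ and $(R,W',f)$ are within distance $o(1)$. So the displayed bound also holds with $f'$ in place of $f$. By the triangle inequality, for large such $\lambda$,
$$\mathbf E\|f'-f\|_1\le16s/\Lambda+o(1)\le\alpha/12 .$$
Similarly, $\mathbf E\|f'\|^2\le1.1\alpha+o(1)\le2\alpha$.

Up to negligible distance, $f'$ is efficiently computable from $(R,Z_k)$. Lemmas C.2 and C.3 thus give $I(X;f')\ge K\epsilon\tau/32$, as in (3). But $f'$ depends only on $(R,W)$ and fresh coins, so Lemmas C.1 and C.4 give
$$I(X;f')\le\tfrac32\Lambda\gamma\alpha=300\gamma s=0.03\,K\epsilon\tau .$$
This is a contradiction. $\square$

### C.7 The theorems of Section 1.1

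For the lower bound in Theorem 1.1, apply Theorem 4.1 with $\gamma=\max\{\delta/\tau,\ k/(n\alpha)\}$. For the upper bound $n$, use the noisy table without hashing. For the upper bound $O(k/\delta)$, use the noisy table with $m=\lceil k/(\delta\alpha)\rceil$ and with $(1-\delta)\alpha$ in place of $\alpha$. It is $(\epsilon,\delta)$-DP because $1-(1-\delta)\alpha=e^\epsilon(1-\delta)\alpha+\delta$. Its error probability is at most $(1-\delta)\alpha+k/m\le\alpha$.

Theorem 1.2 follows from Theorems 3.1 and 4.1, since $\tau=\Theta(1)$ for $\epsilon\ge1$.

The upper bound in Theorem 1.3 is Theorem 3.2. For the lower bound we use $s\ge1$ and Theorem 4.2. If $\gamma\ge\epsilon^2/4$, then $\ln(1/\gamma)\le2\ln(2/\epsilon)$ and $\ln(1+\epsilon/\gamma)\ge\epsilon/(\gamma+\epsilon)$. Otherwise $\epsilon/\gamma\ge\gamma^{-1/2}$, and the ratio of logarithms in Theorem 4.2 is at least $1/2$. Both cases give the claimed bound.

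Theorem 1.4 restates Theorem 4.3, and Theorem 1.5 combines Theorems 3.3 and 4.4. $\square$
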